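# Convergence analysis of shrinking approximants that forget their oldest cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

The shrinking projection method projects a fixed anchor onto the intersection of all half-spaces generated so far. We study what happens when the oldest half-spaces are discarded on a prescribed schedule, whether or not they are active. The problem considered is the generalized split common null point problem, together with the fixed point problem for countably many demiclosed demimetric operators, in Hilbert spaces. For relaxed cuts and a vanishing inertial term, we prove that the best approximant, namely the one farthest from the anchor, converges strongly whenever the number of retained cuts is unbounded. Conversely, every schedule with bounded memory fails for some nonexpansive operator.

We also determine the cost of forgetting, for relaxed cuts without inertia. If the oldest fraction $1/r$ of the cuts is discarded, where $r\ge3$ is a fixed integer, then the least residual in $n$ steps has worst-case order exactly $(\log n)^{-1/2}$ over quasinonexpansive operators in all dimensions. With full memory it is $O(n^{-1/2})$. For nonexpansive operators and a free starting point, the order lies between $(\log n)^{-1}$ and $(\log n)^{-1/2}$.

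**MSC:** 47H05; 47H09; 47J25; 90C25

**Keywords:** Shrinking approximants; Constraint dropping; Strong convergence; Demimetric operator; Generalized split common null point problem

## 1 Introduction

Throughout, $\Xi,\Xi_1,\dots,\Xi_N$ are real Hilbert spaces. An operator $U:\Xi\to\Xi$ with $\operatorname{Fix}(U)\ne\emptyset$ is $\eta$-demimetric [12], where $\eta<1$, if

$$\langle x-q,x-Ux\rangle\ge\tfrac12(1-\eta)\|x-Ux\|^2\qquad(x\in\Xi,\ q\in\operatorname{Fix}(U)).$$

The case $\eta=0$ gives the quasinonexpansive operators. We call $U$ demiclosed if $x_k\rightharpoonup x$ and $x_k-Ux_k\to0$ imply $Ux=x$.

Let $U_i:\Xi_1\to\Xi_1$, $i\ge1$, be demiclosed and $\eta_i$-demimetric. Let $A_j$ be maximal monotone on $\Xi_j$, and let $V_j:\Xi_j\to\Xi_{j+1}$ be bounded and linear. Put $\bar V_0=Id$ and $\bar V_j=V_j\cdots V_1$. Combining the fixed point problem with the generalized split common null point problem of Reich and Tuyen [10], Arfat et al. [1] seek a point of

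$$\Omega=\bigcap_{i\ge1}\operatorname{Fix}(U_i)\cap\bigcap_{j=1}^N\bar V_{j-1}^{-1}\big(A_j^{-1}(0)\big).\tag{1.1}$$

We assume that $\Omega\neq\emptyset$. This set is closed and convex [3, 12].

In an outer approximation method, each step produces a half-space containing $\Omega$, called a *cut*. The next iterate is the projection of an anchor $u$ onto an intersection of cuts. Convergence proofs usually depend on the distance from $u$ to the iterate being nondecreasing. The shrinking method of Takahashi, Takeuchi and Kubota [13] ensures this by keeping every cut. Haugazeau's method and its descendants [2, 7, 9] keep a half-space that summarizes the past. The dropping rules of Topkis [14] and of Zhou, Gupta and Udell [15] protect the active cuts, and those of [5, 6] decide what to drop by testing the progress made.

Algorithm 1 of [1], as printed, does none of these things: it projects onto the half-spaces of the current step only. Its convergence proof treats the sets as nested, which may be what was intended. The discrepancy raises a basic question about the method.

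*If cuts are discarded by age alone, how much memory does convergence require, and what does forgetting cost?*

A *schedule* is a nondecreasing sequence of integers $(\ell_k)$ with $1\le\ell_k\le k$. Step $k$ uses the cuts indexed by the *window* $W_k=\{\ell_k,\dots,k\}$. We obtain three results.

1. With relaxed cuts and a vanishing inertial term, the best approximants converge strongly to the solution nearest to $u$ whenever $\sup_k|W_k|=\infty$ (Theorem 3.1). The windows may grow arbitrarily slowly. For one nonexpansive operator, with no inertia and $u$ as the starting point, relaxation is unnecessary (Theorem 3.2).
2. Every schedule with $\sup_k|W_k|<\infty$ fails for some nonexpansive operator (Theorem 5.1).
3. For $\ell_k=\lceil k/r\rceil$ with an integer $r\ge3$, relaxed cuts and no inertia, reaching relative residual $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-2}))$ steps in the worst case over quasinonexpansive operators in all dimensions (Theorem 5.3). Full memory needs $O(\varepsilon^{-2})$ steps. Thus discarding the oldest one percent of the cuts causes an exponential loss.

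In finite dimensions the first result follows from compactness. For schedules with arbitrarily long pauses between deletions, it follows from the classical argument. In general neither is available, and we replace them by an inequality of Hilbert transform type (Lemma 2.3). To our knowledge, the three results are new. The exponential examples for Wolfe's nearest point method [4] concern a different effect, since there the deletions depend on the multipliers and the objective is monotone.

Section 2 collects the tools. Section 3 proves convergence, and Sect. 4 lists special cases. Section 5 contains the lower bounds.

## 2 Preliminaries

We write $\Pi_C$ for the metric projection onto a nonempty closed convex set $C$, and $\mathcal J_\theta^A=(Id+\theta A)^{-1}$. The first two lemmas are standard.

**Lemma 2.1** ([3]) *Let $d=\Pi_Cu$.*

(i) *For $z\in C$, $\|z-d\|^2\le\|z-u\|^2-\|d-u\|^2$.*

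(ii) *If $C$ is given by finitely many inequalities $\langle g_i,z\rangle\le\beta_i$, then $u-d=\sum_i\lambda_ig_i$, where $\lambda_i\ge0$ and $\langle g_i,d\rangle=\beta_i$ whenever $\lambda_i>0$.*

**Lemma 2.2** ([3])

(i) *An operator $T=Id-2G$ is nonexpansive on $D\subset\Xi$ if and only if*

$$\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2\qquad(x,y\in D).\tag{2.1}$$

(ii) *A nonexpansive operator $D\to\Xi$ has a nonexpansive extension to $\Xi$ (Kirszbraun–Valentine). A nonexpansive operator on $\Xi$ is demiclosed (Browder).*

(iii) *If $A$ is maximal monotone, then $G=Id-\mathcal J_\theta^A$ satisfies (2.1) on $\Xi$, and the graph of $A$ is sequentially closed for weak convergence in the first variable and strong convergence in the second.*

The next lemma is the main new tool. Its logarithm is related to the logarithmic norm of triangular truncation, found by Kwapień and Pełczyński [8].

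**Lemma 2.3** *Let $m\ge2$, and let $x_1,\dots,x_m,v_1,\dots,v_m\in\Xi$ satisfy $\|x_k\|\le R$, $\|v_k\|\le\Lambda$, and $\|x_j-x_k\|\ge\varepsilon>0$ for $j\ne k$. Suppose that*

$$\langle v_k,x_j-x_k\rangle\le0\quad(j>k),\qquad\langle v_k+x_k,x_j-x_k\rangle\ge0\quad(j<k).\tag{2.2}$$

*Then $\varepsilon\log m\le18(\Lambda+R)$.*

*Proof* Put $M=\sqrt m$, $L=\log M$ and $\rho=1-1/M$. For complex $|z|\le1$, define

$$F(z)=\log\big(M-(M-1)z\big)=L-\sum_{t\ge1}\frac{\rho^tz^t}{t},\qquad\varphi(z)=1-\frac{F(z)^2}{L^2}=\sum_{t\ge1}\omega_tz^t.$$

Squaring the series gives

$$\omega_t=\frac{2\rho^t}{tL^2}\Big(L-\sum_{i=1}^{t-1}\frac1i\Big).$$

We have $\sum_t\omega_t=\varphi(1)=1$, and $\omega_t<0$ for $t\ge m$. Also $\sum_t\rho^t\le M$ and $\sum_{i<t}1/i-L\le1+\log(t/M)\le t/M$. Hence the positive and negative parts of the coefficients satisfy

$$\sum_tt\,\omega_t^+\le\frac{2M}{L},\qquad\sum_t\omega_t^-\le\frac2{L^2}.\tag{2.3}$$

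Since $M-(M-1)z$ has positive real part, $|\operatorname{Im}F|\le\pi/2$. Therefore

$$(\operatorname{Im}\varphi)^2\le\frac{\pi^2(\operatorname{Re}F)^2}{L^4}\le\frac{\pi^2}{L^2}\Big(1-\operatorname{Re}\varphi+\frac{\pi^2}{4L^2}\Big).\tag{2.4}$$

Give $\Xi^m$ the inner product $m^{-1}\sum_k\langle x_k,y_k\rangle$. Let $Z$ be the cyclic shift, $(Zx)_k=x_{k-1}$, and put

$$D_t=\langle x,x-Z^tx\rangle=\tfrac12\|x-Z^tx\|^2,\qquad P_t=\langle v,Z^tx-Z^{-t}x\rangle.$$

Then $0\le D_t\le2R^2$, and $D_t\ge\varepsilon^2/2$ for $1\le t<m$. By (2.3),

$$Q:=\sum_t\omega_tD_t=\langle x,x-\varphi(Z)x\rangle\ge\frac{\varepsilon^2}2-\frac{4R^2}{L^2}.\tag{2.5}$$

The number $P_t-D_t$ is the average over $k$ of

$$\langle v_k+x_k,x_{k-t}-x_k\rangle-\langle v_k,x_{k+t}-x_k\rangle,$$

with indices read modulo $m$. Each term has absolute value at most $B=2\Lambda R+2R^2$. By (2.2), it is nonnegative when $t<k\le m-t$. Thus $-2tB/m\le P_t-D_t\le B$. Using (2.3) and $M\ge L$, we get

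$$Q\le\sum_t\omega_tP_t+\frac{6B}{L^2}.\tag{2.6}$$

Set $Q'=Q+\pi^2R^2/(4L^2)$. Diagonalizing $Z$ by the discrete Fourier transform and applying (2.4) gives $Q'\ge0$ and

$$\sum_t\omega_tP_t=\big\langle v,(\varphi(Z)-\varphi(Z)^*)x\big\rangle\le\frac{2\pi\Lambda}{L}\sqrt{Q'}\le\frac{Q'}2+\frac{2\pi^2\Lambda^2}{L^2}.$$

With (2.6), this yields $L^2Q'\le4\pi^2\Lambda^2+12B+\pi^2R^2/2$. Now (2.5) gives $\varepsilon^2L^2/2\le40(\Lambda+R)^2$. Since $L=\frac12\log m$, the lemma follows. $\square$

## 3 Convergence analysis of the approximants

We combine the inequalities supplied by the individual operators into one cut per step. This requires neither operator norms nor any condition linking the $U_i$ to one another.

---

**Algorithm 1** Shrinking Approximants with a Window

**Initialization:** Choose $u,d_0,d_1\in\Xi_1$, a relaxation parameter $\sigma\in(0,1]$, and a schedule $(\ell_k)$. Set $k=1$.

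**Step 1.** With $\mu_k\ge0$ and $\theta_{j,k}>0$, compute

$$\begin{cases}
a_k=d_k+\mu_k(d_k-d_{k-1}),\\
b_{k,i}=\frac12(1-\eta_i)(a_k-U_ia_k),&1\le i\le k,\\
c_{k,j}=(Id-\mathcal J^{A_j}_{\theta_{j,k}})\bar V_{j-1}a_k,&1\le j\le N,\\
E_k=\sum_{i\le k}2^{-i}\|b_{k,i}\|^2+\sum_j\|c_{k,j}\|^2,\\
w_k=\sum_{i\le k}2^{-i}b_{k,i}+\sum_j\bar V_{j-1}^*c_{k,j}.
\end{cases}$$

Put $g_k=E_kw_k/\|w_k\|^2$ if $w_k\ne0$, and $g_k=0$ otherwise.

**Step 2.** Compute

$$H_k=\{z:\langle g_k,a_k-z\rangle\ge\sigma\|g_k\|^2\},\qquad d_{k+1}=\Pi_{\bigcap_{i\in W_k}H_i}\,u.$$

**Step 3.** Let the *best approximant* $\hat d_{k+1}$ be a point among $d_2,\dots,d_{k+1}$ farthest from $u$. Increase $k$ by one and return to Step 1.

---

The best approximant is only an output and does not influence later steps. We write $p=\Pi_\Omega u$ and $R=\|u-p\|$. A *block* is a set of at least two consecutive indices, all at least $2$, contained in a single window. The control conditions are:

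- (C1) $\mu_k\|d_k-d_{k-1}\|\to0$;
- (C2) $\sigma<1$;
- (C3) $\inf_{j,k}\theta_{j,k}>0$;
- (C4) $\sup_k|W_k|=\infty$.

**Theorem 3.1** *Algorithm 1 is well defined, and the following hold.*

(i) *Under* (C1)–(C4), *$\hat d_k\to p$ strongly.*

(ii) *If $\mu_k\equiv0$ and* (C2) *holds, then every block $K$ satisfies*

$$\min_{k\in K}\|g_k\|\le\frac{5R}{\sqrt{\sigma(1-\sigma)\log|K|}}.$$

*Proof* *Step 1. The approximants are well defined and bounded.*

For $q\in\Omega$, the demimetric inequality and Lemma 2.2(iii) give $\langle w_k,a_k-q\rangle\ge E_k$. In particular, $w_k=0$ forces $E_k=0$. The Cauchy–Schwarz inequality gives $\|w_k\|\le C_V\sqrt{E_k}$, where $C_V^2=1+\sum_j\|\bar V_{j-1}\|^2$. Hence

$$\langle g_k,a_k-q\rangle\ge\|g_k\|^2,\qquad\sqrt{E_k}\le C_V\|g_k\|.\tag{3.1}$$

Thus $\Omega\subset H_k$, and all the projections exist. By Lemma 2.1, for $k\ge2$,

$$\|d_k-p\|^2\le R^2-\|d_k-u\|^2,\qquad u-d_k=\sum_{i\in W_{k-1}}\lambda_{ki}g_i.\tag{3.2}$$

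Here $\lambda_{ki}\ge0$, and the inequality defining $H_i$ is an equality at $d_k$ whenever $\lambda_{ki}>0$. Put $\lambda_{ki}=0$ for $i\notin W_{k-1}$. Then

$$\lambda_{ki}\langle g_i,z-d_k\rangle\le0\qquad(z\in H_i).\tag{3.3}$$

*Step 2. Every block satisfies (2.2).*

Let $K$ be a block. For $k\in K$, put $x_k=d_k-u$ and $v_k=\sum_{i\in K}\lambda_{ki}g_i$. Let $j\in K$.

If $j>k$, then $W_{k-1}\cap K\subset W_{j-1}$, because $K$ lies in one window. So (3.3) gives $\langle v_k,x_j-x_k\rangle\le0$.

If $j<k$, then $W_{k-1}\setminus K\subset W_{j-1}$, because these cuts predate $K$ and the schedule is nondecreasing. Since $v_k+x_k=-\sum_{i\notin K}\lambda_{ki}g_i$, inequality (3.3) gives $\langle v_k+x_k,x_j-x_k\rangle\ge0$. In this case we also have $d_k\in H_j$, so

$$\|d_j-d_k\|\ge\sigma\|g_j\|-\|a_j-d_j\|.$$

Lemma 2.3 therefore yields

$$\min_{j\in K}\big(\sigma\|g_j\|-\|a_j-d_j\|\big)\log|K|\le18\Big(R+\max_{k\in K}\sum_{i\in K}\lambda_{ki}\|g_i\|\Big).\tag{3.4}$$

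*Step 3. Relaxation bounds the multipliers.*

If $\lambda_{ki}>0$, then by (3.1),

$$\langle g_i,d_k-p\rangle=\langle g_i,a_i-p\rangle-\sigma\|g_i\|^2\ge(1-\sigma)\|g_i\|^2.$$

Consequently,

$$(1-\sigma)\sum_i\lambda_{ki}\|g_i\|^2\le\langle u-d_k,d_k-p\rangle\le R^2/4.$$

Suppose that $\|g_i\|\ge\varepsilon>0$ and $\|a_i-d_i\|\le\zeta$ for all $i\in K$. Under (C2), inequality (3.4) becomes

$$(\sigma\varepsilon-\zeta)\log|K|\le18\Big(R+\frac{R^2}{4(1-\sigma)\varepsilon}\Big).\tag{3.5}$$

For (ii), take $\zeta=0$ and $\varepsilon=\min_{k\in K}\|g_k\|$, which we may assume positive. By (3.1) and (3.2), $\varepsilon\le R$. So (3.5) gives $\sigma(1-\sigma)\varepsilon^2\log|K|\le25R^2$.

*Step 4. The best approximants converge.*

By (C4), there are arbitrarily long blocks beyond any given index. If $\liminf_k\|g_k\|>0$, these blocks contradict (3.5), in view of (C1). Hence $E_k\to0$ along a subsequence. Passing to a further subsequence, we may assume that $d_k\rightharpoonup q$, and then $a_k\rightharpoonup q$.

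Along this subsequence, $a_k-U_ia_k\to0$ for each fixed $i$, so $U_iq=q$. Moreover, $c_{k,j}\to0$ and

$$\theta_{j,k}^{-1}c_{k,j}\in A_j(\bar V_{j-1}a_k-c_{k,j}).$$

By (C3) and Lemma 2.2(iii), $0\in A_j(\bar V_{j-1}q)$. Thus $q\in\Omega$, and

$$R\le\|q-u\|\le\sup_{k\ge2}\|d_k-u\|\le R.$$

It follows that $\|\hat d_k-u\|\to R$, and (3.2) gives $\hat d_k\to p$. $\square$

Now take $A_j=0$, $\mu_k=0$, $\eta_i=0$ and $U_i=T$ for all $i$. Then $g_k=\frac12(d_k-Td_k)$, and Algorithm 1 becomes

$$H_k=\{z:\|(1-\sigma)d_k+\sigma Td_k-z\|\le\|d_k-z\|\},\qquad d_{k+1}=\Pi_{\bigcap_{i\in W_k}H_i}\,u.\tag{3.6}$$

For $\ell_k\equiv1$, this is the method of [13]. Steps 1–3 did not use demiclosedness, so they apply to every quasinonexpansive $T$. If $T$ is nonexpansive, the multipliers can also be bounded without (C2).

**Theorem 3.2** *Let $T:\Xi\to\Xi$ be nonexpansive with a fixed point, and let $d_1=u$ and $\sigma\in(0,1]$. Under* (C4), *the best approximants of (3.6) converge strongly to $\Pi_{\operatorname{Fix}(T)}u$.*

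*Proof* Only the case $\sigma=1$ remains. Translate so that $u=0$, and put $G=\frac12(Id-T)$. By (3.2), it suffices to exclude $R':=\sup_k\|d_k\|<R$. In that case, weak compactness and demiclosedness give

$$\varepsilon:=\inf_{\|x\|\le R'}\|Gx\|>0.$$

Also $\|Gx\|\le\|x-p\|\le2R$ on this ball.

Fix $k\ge2$ with $S=\sum_i\lambda_{ki}>0$, and put $\bar d=S^{-1}\sum_i\lambda_{ki}d_i$. By (2.1), (3.2) and the equalities $\langle g_i,d_i-d_k\rangle=\|g_i\|^2$ for $\lambda_{ki}>0$,

$$\sum_i\lambda_{ki}\|g_i-G\bar d\|^2\le\sum_i\lambda_{ki}\langle g_i,d_i-\bar d\rangle=\sum_i\lambda_{ki}\|g_i\|^2+\langle d_k,\bar d-d_k\rangle.$$

Expanding the left side gives

$$S\varepsilon^2\le\langle d_k,\bar d-d_k\rangle-2\langle d_k,G\bar d\rangle\le5R^2.$$

Hence $\sum_i\lambda_{ki}\|g_i\|\le10R^3/\varepsilon^2$ for all $k\ge2$. Since $\|g_k\|\ge\varepsilon$, inequality (3.4) bounds the length of every block. This contradicts (C4). $\square$

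## 4 Applications

The usual choices of $A_j$ turn Theorem 3.1 into statements about other split problems. In each case below, assume (C1)–(C4) and that some common fixed point of the $U_i$ satisfies the stated constraints. Then $\hat d_k$ converges strongly to the nearest such point to $u$.

### 4.1 Generalized split feasibility problems

Let $A_j$ be the normal cone operator $N_{K_j}$ of a nonempty closed convex set $K_j\subset\Xi_j$. Its resolvent is $\Pi_{K_j}$, and the constraints are $\bar V_{j-1}x\in K_j$.

### 4.2 Generalized split variational inequality problems

Let $\mathcal A_j:\Xi_j\to\Xi_j$ be monotone and continuous. Then $A_j=\mathcal A_j+N_{K_j}$ is maximal monotone [11]. The algorithm uses the resolvent of this sum, and the constraints say that $\bar V_{j-1}x$ solves the variational inequality for $\mathcal A_j$ on $K_j$.

### 4.3 Generalized split minimization problems

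Let $A_j=\partial\phi_j$, with $\phi_j$ proper, convex and lower semicontinuous. The resolvents are proximity operators, and the constraints are $\bar V_{j-1}x\in\arg\min\phi_j$.

## 5 Worst-case examples and results

All examples concern (3.6) with $u=0$. We first construct points $d_k$ and vectors $g_k$ that obey Step 2 of Algorithm 1. We then find an operator with $Td_k=d_k-2g_k$.

### 5.1 Bounded windows

**Theorem 5.1** *Let $\sigma\in(0,1]$, and let the schedule satisfy $|W_k|\le m$ for all $k$. There is a nonexpansive operator $T$ on a separable Hilbert space, having a fixed point, for which (3.6) with $d_1=u$ satisfies*

$$\inf_k\|d_k-Td_k\|>0.$$

*In particular, the approximants stay a positive distance from $\operatorname{Fix}(T)$.*

*Proof* Put

$$c=\frac1{2m+1},\qquad\tau=\frac{c\sigma}4,\qquad\delta=\frac{\sigma\tau}{128},\qquad\beta=\frac{\tau}{\sigma(1+\delta)}.$$

*Step 1. Construction of the cuts.*

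Call two indices $i<k$ adjacent if $i\in W_{k-1}$. Each index has at most $2m$ neighbours, and the members of $W_{k-1}\cup\{k\}$ are pairwise adjacent.

Consider the symmetric matrix with $(1-c)\delta$ on the diagonal, $-c\delta$ at adjacent pairs, and zero elsewhere. It is diagonally dominant, so it is the Gram matrix of a sequence in a separable Hilbert space. Add to each member of this sequence a common vector $f$, orthogonal to all of them, with $\|f\|^2=1+c\delta$. We obtain vectors $n_k$ such that

$$\langle n_i,n_k\rangle=\begin{cases}1+\delta,&i=k,\\1,&i,k\text{ adjacent},\\1+c\delta,&\text{otherwise}.\end{cases}$$

Starting from $d_1=0$, define

$$s_k=\langle n_k,d_k\rangle,\qquad y_k=1-s_k,\qquad b_k=s_k+\tau y_k,\qquad H_k=\{z:\langle n_k,z\rangle\ge b_k\}.$$

Let $d_{k+1}$ be the projection of $0$ onto $\bigcap_{i\in W_k}H_i$. This set contains all large multiples of $f$.

For $k\ge2$, Lemma 2.1(ii) gives $d_k=\sum_{i\in W_{k-1}}\lambda_{ki}n_i$ with $\lambda_{ki}\ge0$. Thus $s_k=\sum_i\lambda_{ki}$, and $\langle n_i,d_k\rangle=s_k+\delta\lambda_{ki}$ for $i\in W_{k-1}$. Complementary slackness gives $\delta\lambda_{ki}=(b_i-s_k)^+$. Hence

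$$\delta s_k=\sum_{i\in W_{k-1}}(b_i-s_k)^+.\tag{5.1}$$

*Step 2. Bounds on $s_k$.*

Put $s_*=m\tau/(m\tau+\delta)<1$. We claim that $s_k\le s_*$ for all $k$. At a first index $k$ with $s_k>s_*$, equation (5.1) would give $\delta s_k\le m\tau(1-s_*)=\delta s_*$, a contradiction. Therefore $1-s_*\le y_k\le1$.

Equation (5.1) also gives $s_{k+1}\ge\Phi(s_k)$, where $\Phi(s)=(s+\tau(1-s))/(1+\delta)$. This function is increasing, and $\Phi(s)\ge s+\tau(1-s)/4$ for $0\le s\le1/2$. By induction on $k$,

$$s_j\le\tfrac12\ \text{ and }\ k>j\quad\Longrightarrow\quad s_k\ge s_j+\tfrac14\tau y_j.\tag{5.2}$$

*Step 3. Construction of the operator.*

Put $g_k=-\beta y_kn_k$. Then $H_k=\{z:\langle g_k,d_k-z\rangle\ge\sigma\|g_k\|^2\}$, as required. The point $q=f/(1+c\delta)$ satisfies

$$\langle g_k,d_k-q\rangle=\beta y_k^2\ge\|g_k\|^2.$$

Write $P_{kj}=\langle n_k,d_j\rangle-s_j$. These numbers are nonnegative, because all inner products $\langle n_i,n_k\rangle$ are at least $1$. For $j<k$,

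$$\langle g_k-g_j,d_k-d_j\rangle=\beta\big[(y_k-y_j)^2+y_kP_{kj}+y_jP_{jk}\big],$$

$$\|g_k-g_j\|^2\le\beta^2\big[(1+\delta)(y_k-y_j)^2+2\delta y_jy_k\big].$$

Since $\beta(1+\delta)\le1/2$, inequality (2.1) for this pair follows from

$$\tfrac12(y_k-y_j)^2+y_kP_{kj}+y_jP_{jk}\ge2\beta\delta\,y_jy_k.\tag{5.3}$$

Note that $2\beta\delta\le\tau^2/64$ and $2\beta\le c/2$. We check (5.3) in three cases.

- Suppose that $|y_k-y_j|\ge\tau y_j/4$. Treating $y_k\le2y_j$ and $y_k>2y_j$ separately gives $(y_k-y_j)^2\ge\tau^2y_jy_k/32$. The first term of (5.3) suffices.
- Suppose that $|y_k-y_j|<\tau y_j/4$ and $j\in W_{k-1}$. Then $P_{jk}\ge b_j-s_k\ge\frac34\tau y_j\ge\frac12\tau y_k$. The third term suffices.
- Suppose that $|y_k-y_j|<\tau y_j/4$ and $j\notin W_{k-1}$. By (5.2), $s_j>1/2$. No member of $W_{j-1}$ is adjacent to $k$, so $P_{kj}=c\delta s_j\ge2\beta\delta y_j$. The second term suffices.

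Thus $d_k\mapsto d_k-2g_k$ and $q\mapsto q$ define a nonexpansive operator. Extend it by Lemma 2.2(ii). Finally, $\|d_k-Td_k\|\ge2\beta(1-s_*)>0$. $\square$

**Remark 5.2**

(i) Fix $\sigma\in(0,1]$ and start at $d_1=u$. By Theorems 3.2 and 5.1, the best approximants of (3.6) converge to a fixed point for every nonexpansive operator that has one, in every Hilbert space, *if and only if* the windows are unbounded.

(ii) In Algorithm 1 of [1], take zero monotone operators, no inertia and constant relaxation parameters. Let the first demimetric operator be $T$ and all the others be $Id$. The result is (3.6) with $\ell_k=k$ and some $\sigma\in(0,1)$. Hence that algorithm, with the non-nested sets printed there, need not converge to a solution.

### 5.2 Discarding a fixed fraction of the cuts

**Theorem 5.3** *Fix an integer $r\ge3$ and $\sigma\in(0,1)$. Consider (3.6) with $\ell_k=\lceil k/r\rceil$, and put $R=\operatorname{dist}(u,\operatorname{Fix}(T))$. There is $c=c(r,\sigma)>0$ such that the following hold for every $n\ge4$.*

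(i) *For every quasinonexpansive $T$ and every $d_1$,*

$$\min_{k\le n}\|d_k-Td_k\|\le\frac{10R}{\sqrt{\sigma(1-\sigma)\log\lfloor n/2\rfloor}}.$$

(ii) *For some continuous quasinonexpansive $T$, with $d_1=u$ and $R>0$,*

$$\min_{k\le n}\|d_k-Td_k\|\ge\frac{cR}{\sqrt{\log n}}.$$

(iii) *For some nonexpansive $T$ and some $d_1$, with $0<R<\infty$,*

$$\min_{k\le n}\|d_k-Td_k\|\ge\frac{cR}{\log n}.$$

*The operators in* (ii) *and* (iii) *depend on $n$ and act on spaces of dimension $O(n+r)$.*

*Proof* Part (i) is Theorem 3.1(ii), applied to the last $\lfloor n/2\rfloor$ indices of $W_n$.

For the lower bounds, we arrange that a cut about to expire and a recent cut together hold the iterate in place. When the old cut expires, another pair takes over. The letters $N$, $c_h$ and $w_h$ below are local to this proof. Constants in $O(\cdot)$ depend only on $r$. The number $\vartheta>0$ is sufficiently small in terms of $r$ and $\sigma$.

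*Step 1. Indices.*

Cut $i$ belongs to $W_k$ exactly when $i\le k\le ri$. Let $o_1=2<o_2=3<\cdots$ list the positive integers not congruent to $1$ modulo $r$. Put

$$o_0=c_0=1,\qquad c_h=ro_{h-1}+1\quad(h\ge1).$$

An index is *free* if it is none of the $c_h$. In particular, $o_h$ is free for $h\ge1$. *Stage* $h$ consists of the steps $c_h\le k<c_{h+1}$. Its set of free indices is $F_h=\{j:c_h<j<c_{h+1}\}$, and $|F_h|<2r$.

Throughout stage $h$, the window contains $o_h,\dots,k$. If $h\ge1$, it contains no index at most $o_{h-1}$. Moreover,

$$o_{h+1}<c_h,\qquad j\ge2o_h\quad(j\in F_h),\qquad\text{for }h\ge1.\tag{5.4}$$

For $h=1$ this is immediate. For $h\ge2$ it follows from $o_{h-1}\ge2$, $o_h\le o_{h-1}+2$ and $o_{h+1}\le o_{h-1}+3$. We use only the stages with $c_h\le n$.

*Step 2. Vectors and cuts.*

Let $N=2^L$ be the least power of two exceeding $n+2r$. Put $\delta=\vartheta/L$ and $\kappa=\vartheta\delta$.

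We use the dyadic decomposition familiar from the Rademacher–Menshov inequality. Consider the integer intervals $J=[2^ba,2^b(a+1))\subset[1,N)$, with integers $a\ge1$ and $b\ge0$. Each index lies in at most $L$ of them. Each integer interval $I\subset[1,N)$ has a partition $\mathcal P(I)$ into at most $2L$ of them. If $j\ge2i$, none of them contains both $i$ and $j$.

Take an orthonormal basis consisting of a vector $f$, vectors $e_i$ for $1\le i<N$, and separate vectors $e_J$. Define

$$n_i=e_i+\frac{\vartheta}{\sqrt L}\sum_{J\ni i}e_J,\qquad\chi_I=\frac1{\sqrt L}\sum_{J\in\mathcal P(I)}e_J.$$

Then $\|\chi_I\|^2\le2$, and $\langle n_i,\chi_I\rangle$ equals $\delta$ if $i\in I$ and $0$ otherwise. For $i<j$,

$$0\le\langle n_i,n_j\rangle\le\vartheta^2,\qquad\langle n_i,n_j\rangle=0\ \text{ if }j\ge2i.\tag{5.5}$$

Put $w_0=\frac12\sum_{j\in F_0}e_j$ and, for $h\ge1$,

$$w_h=\sum_{j\in F_h}e_j-e_{o_{h+1}}+\delta e_{o_h}+\chi_{[1,o_{h-1}]}-\chi_{(o_{h-1},N)}.$$

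These vectors have norm $O(1)$. For $h\ge1$,

$$\langle n_i,w_h\rangle=\begin{cases}
\delta,&i\le o_{h-1},\\
0,&i=o_h,\\
-1-\delta,&i=o_{h+1},\\
1-\delta,&i\in F_h,\\
-\delta,&\text{otherwise}.
\end{cases}\tag{5.6}$$

Let $\xi,s>0$ satisfy $\xi/s=\kappa$ and $\xi s\ge3/2$. They will be specified in Step 5. Note that $s^{-2}\le\kappa$. Put $s_0=s-1/(2\xi)\in[2s/3,s]$, and define

$$Y(x)=\xi\big(s-\langle f,x\rangle\big),\qquad d_1=\Big(s-\frac3{2\xi}\Big)f,$$

$$z_0=s_0f+w_0,\qquad z_h=sf+w_h\quad(h\ge1).$$

The cuts are $H_i=\{x:\psi_i(x)\le0\}$, where

$$\begin{aligned}
\psi_i(x)&=Y(x)+\langle n_i,x\rangle\qquad(i\text{ free}),\\
\psi_{c_h}(x)&=2\kappa\langle z_h,z_h-x\rangle-\psi_{o_h}(x)\\
&=2Y(x)-\psi_{o_h}(x)+2\kappa\langle w_h,w_h-x\rangle\qquad(h\ge1),\\
\psi_1(x)&=\frac{\xi}{s_0}\langle z_0,z_0-x\rangle=Y(x)-\frac12+\frac{\xi}{s_0}\langle w_0,w_0-x\rangle.
\end{aligned}\tag{5.7}$$

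Each gradient $\nabla\psi_i$ is $-\xi f$ plus a vector orthogonal to $f$ of norm at most $2$.

*Step 3. The projections.*

Fix $k<n$ in stage $h$, and put $F=F_h\cap[1,k]$. Let $x$ be the projection of $0$ onto the intersection of the cuts indexed by $\{o_h,c_h\}\cup F$. All these indices lie in $W_k$. We estimate $\Delta=x-z_h$ and then show that $x$ satisfies the other cuts of the window.

The point $z_h-\sum_{j\in F}e_j+(4r/s)f$ satisfies the selected cuts, by (5.6) and (5.7). Its squared norm is at most $\|z_h\|^2+O(1)$. On the other hand, the cuts $o_h$ and $c_h$ imply $\langle z_h,\Delta\rangle\ge0$. Hence

$$\|\Delta\|=O(1),\qquad\langle z_h,\Delta\rangle=O(1).$$

It follows that $\langle f,\Delta\rangle=O(1/s)$ and $Y(x)=Y(z_h)+O(\kappa)$.

By Lemma 2.1(ii) and (5.7),

$$\Delta=\alpha z_h-\beta\nabla\psi_{o_h}-\sum_{j\in F}\lambda_j\nabla\psi_j.$$

Here the $\lambda_j\ge0$ are the multipliers of the cuts in $F$, the numbers $\alpha,\beta$ are real, and we take $\beta=0$ when $h=0$. The coordinates along $e_{o_h}$ and the $e_j$ show that $\beta$ and the $\lambda_j$ are $O(1+|\alpha|)$. The coordinate along $f$ then gives

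$$|\alpha|=O\big(s^{-2}+\kappa(1+|\alpha|)\big).$$

Thus $\alpha=O(\kappa)$ and $\lambda_j=O(1)$.

For $h\ge1$, the two nonpositive numbers $\psi_{o_h}(x)$ and $\psi_{c_h}(x)$ have sum $-2\kappa\langle z_h,\Delta\rangle$. So both are $O(\kappa)$. By (5.4)–(5.6), we also have $\psi_{o_h}(x)=O(\kappa)-\beta\|n_{o_h}\|^2$. Hence $\beta=O(\kappa)$. In every stage, therefore,

$$\begin{aligned}
\psi_i(x)&=\psi_i(z_h)-\sum_{j\in F}\lambda_j\langle n_i,n_j\rangle+O(\kappa)&&(i\text{ free}),\\
\psi_{c_l}(x)&=2Y(z_h)-\psi_{o_l}(x)+O(\kappa)&&(l\ge1),\\
\psi_1(x)&=Y(z_h)-\tfrac12+O(\kappa).
\end{aligned}\tag{5.8}$$

If $h=0$, the selected cuts exhaust $W_k$. If $h\ge1$, then $Y(z_h)=0$, and the other indices of $W_k$ are of two kinds.

- A free index $i>o_{h-1}$ outside $F_h\cup\{o_h\}$ has $\psi_i(x)\le-\delta+O(\kappa)<0$.
- An index $c_l$ with $1\le l<h$ has $\psi_{o_l}(x)=\delta+O(\kappa)$, by (5.4)–(5.6). Hence $\psi_{c_l}(x)=-\delta+O(\kappa)<0$.

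So $x$ is the projection for the whole window. That is, $x=d_{k+1}$.

*Step 4. Values of the cuts.*

We claim that

$$\psi_k(d_k)=1+O(\vartheta)\qquad(k\le n),\tag{5.9}$$

$$\psi_j(d_k)\le O(\vartheta),\qquad\psi_k(d_j)\le\tfrac32+O(\vartheta)\qquad(j<k\le n).\tag{5.10}$$

Continue with $x=d_{k+1}$. For free $i\notin F$, equations (5.5) and (5.8) give $\psi_i(x)=\psi_i(z_h)+O(\vartheta)$. For $i\in F$ we have $\lambda_i>0$, since otherwise (5.8) would give $\psi_i(x)=1+O(\vartheta)>0$. Thus $\psi_i(x)=0$ for $i\in F$.

Up to $O(\vartheta)$, the values are therefore as follows.

- *In a stage $h\ge1$.* A free cut has value $1$ on $F_h\setminus F$, value $-1$ at $o_{h+1}$, and value $0$ otherwise. For $l\ge1$, cut $c_l$ has the negative of the value of cut $o_l$. In particular, cut $c_{h+1}$ has value $1$. Cut $1$ has value $-1/2$.
- *In stage $0$.* A free cut has value $1$ on $F_0\setminus F$, value $0$ on $F$, and value $1/2$ otherwise. For $l\ge1$, the values of cuts $c_l$ and $o_l$ sum to $1$. In particular, cut $c_1$ has value $1$ when $k=r$. Cut $1$ has value $0$.
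- *At $d_1$.* Cut $1$ has value $1$, and every other cut has value $3/2$.

Since $k+1\in(F_h\setminus F)\cup\{c_{h+1}\}$, these lists prove (5.9) and (5.10).

*Step 5. The operators.*

For $k\le n$, put

$$g_k=\gamma_k\nabla\psi_k,\qquad\gamma_k=\frac{\psi_k(d_k)}{\sigma\|\nabla\psi_k\|^2}.$$

Then $H_k=\{z:\langle g_k,d_k-z\rangle\ge\sigma\|g_k\|^2\}$. Let $q=(s+3/(\sigma\xi))f$. By (5.7), $\psi_k(q)\le-2/\sigma$. Together with (5.9), this gives

$$\langle g_k,d_k-q\rangle>\|g_k\|^2,\qquad\|g_k\|\ge\frac1{2(\xi+2)},\qquad\|q\|\le\frac{3s}{\sigma}.\tag{5.11}$$

By (5.9)–(5.11), the points $d_1,\dots,d_n,q$ are distinct.

*Proof of (ii).* Choose $\xi s=3/2$. Then $d_1=0$, $\xi\le1$ and $s=\vartheta^{-1}\sqrt{3L/2}$.

Take small disjoint closed balls about the $d_k$, not containing $q$, such that $\langle g_k,x-q\rangle>\|g_k\|^2$ on the $k$th ball. Let $\zeta_k$ be a continuous function with values in $[0,1]$, supported in that ball, with $\zeta_k(d_k)=1$. Define

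$$Gx=\sum_k\zeta_k(x)g_k+\Big(1-\sum_k\zeta_k(x)\Big)(x-q).$$

For fixed $x$, the set $\{g:\langle g,x-q\rangle\ge\|g\|^2\}$ is convex, so it contains $Gx$. Also $\langle Gx,x-q\rangle>0$ for $x\ne q$. Hence $T=Id-2G$ is continuous and quasinonexpansive, with $\operatorname{Fix}(T)=\{q\}$. Since $L=O(\log n)$, part (ii) follows from (5.11).

*Proof of (iii).* Choose $\xi=1/\vartheta$, so that $s=L/\vartheta^3$. Then

$$\gamma_k=\frac{1+O(\vartheta)}{\sigma\xi^2},\qquad\|\sigma\xi g_k+f\|=O(\vartheta).$$

For $j<k$, equations (5.9) and (5.10) give

$$\begin{aligned}
\langle g_k-g_j,d_k-d_j\rangle&=\gamma_k\big(\psi_k(d_k)-\psi_k(d_j)\big)+\gamma_j\big(\psi_j(d_j)-\psi_j(d_k)\big)\\
&\ge\frac{1/2-O(\vartheta)}{\sigma\xi^2}.
\end{aligned}$$

On the other hand, $\|g_k-g_j\|^2=O(\vartheta^2)/(\sigma\xi)^2$. So (2.1) holds for this pair when $\vartheta$ is small.

By (5.11) and Lemma 2.2, there is a nonexpansive $T$ with $Tq=q$ and $Td_k=d_k-2g_k$ for $k\le n$. We have $R\le\|q\|$. Also $R>0$, because $\operatorname{Fix}(T)\subset H_1$ and $0\notin H_1$. Part (iii) follows from (5.11). $\square$

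**Remark 5.4** The loss is caused by the frequency of the deletions. At a step $k\ge2$ with no deletion, Lemma 2.1(i) gives

$$\sigma^2\|g_k\|^2\le\|d_{k+1}-u\|^2-\|d_k-u\|^2.$$

Full memory therefore has least residual $O(R/(\sigma\sqrt n))$. So does the restart schedule $\ell_k=2^{\lfloor\log_2k\rfloor}$, whose windows are *contained* in those of Theorem 5.3. Keeping more cuts at every step can thus make the worst case exponentially worse.

## 6 Conclusions

For relaxed cuts discarded by age, unbounded memory is exactly the condition that guarantees strong convergence of the best approximants, under the standing assumptions on (1.1), (C1) and (C3). Without inertia, every $m$ consecutive cuts in a window include one with residual $O(R/\sqrt{\log m})$, and this order is sharp for quasinonexpansive operators.

Two questions remain open. Our convergence theorems concern the best approximants, and we have not determined which schedules make the whole sequence $(d_k)$ converge. For nonexpansive operators, Theorem 5.3 leaves the exponent of $\log n$ between $1/2$ and $1$.
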